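# SADDLE POINTS AND MULTIPLIERS FOR QUASI-CONCAVE PROGRAMS WITH LIPSCHITZ, NON-VANISHING GRADIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a non-empty compact convex subset of $\mathbb R^n$, and let $g=(g_1,\dots,g_m)$. We consider the programs

$$\text{maximize } f(x)\quad\text{subject to}\quad g(x)\ge b,\ \ x\in X, \tag{1}$$

and write $v(b)$ for the maximum value. (Vector inequalities hold in each component.) The right-hand side ranges over the open set $B$ of those $b$ for which $g(x)>b$ at some $x\in X$. The Kuhn–Tucker conditions at $\bar x\in X$ are

$$\begin{gathered} g(\bar x)\ge b,\qquad y\ge0,\qquad y\cdot[g(\bar x)-b]=0,\\ \Big[\nabla f(\bar x)+\sum_j y_j\nabla g_j(\bar x)\Big]\cdot(x-\bar x)\le0\quad\text{for all }x\in X.\end{gathered}\tag{KT}$$

We call $y$ a *multiplier at* $b$ if (KT) holds for some $\bar x$.

In a concave program, every constrained maximum belongs to a saddle point of

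$$L(x,y)=f(x)+y\cdot[g(x)-b]\tag{2}$$

on $X\times\mathbb R^m_+$ (Kuhn and Tucker [13]). Since the same $f$ and $g$ appear in (2) for every $b$, the function $v$ is concave. The multipliers are therefore differentiable at almost every $b$ (Alexandrov's theorem; see Mignot [16]).

Arrow [2] and Arrow and Enthoven [3] proved that, with a non-zero gradient and mild regularity, (KT) remains sufficient for quasi-concave programs. In his last section, Arrow asked whether the saddle-point property also extends, and gave an example in which (2) has no saddle point.

One remedy is to rescale by strictly increasing functions $F,G_j$, replacing (2) by

$$F[f(x)]+\sum_j y_j\{G_j[g_j(x)]-G_j(b_j)\}.\tag{3}$$

This succeeds locally under second-order assumptions (Arrow and Hurwicz [4]). But a quasi-concave function need have no concave transform (de Finetti [7], Fenchel [8], Connell and Rasmusen [6]), and the set of attainable values cannot always be made convex (Kannai and Mantel [12]; see also Weber [19]). Other remedies aggregate the constraints without removing them (Luenberger [14]) or add a penalty (Rockafellar [17]).

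We shall instead multiply each constraint by a positive weight that does not depend on $b$:

$$M(x,p)=f(x)+\sum_j p_j\,q_j(x)\,[g_j(x)-b_j].\tag{4}$$

Each of $f,g_1,\dots,g_m$ will be subject to the following condition.

**(R)** The function is quasi-concave and has a Lipschitz gradient on an open convex set containing $X$, and its gradient does not vanish on $X$.

Condition (R) asks for quasi-concavity slightly beyond $X$, so it does not cover the boundary case in Section 3 of [2]. It asks for no strict curvature of level sets, no uniqueness of solutions, and no smoothness of $X$.

Under (R), the saddle-point theorem holds for (4), for every $b\in B$, with

$$q_j(x)=e^{K[f(x)-g_j(x)]}\,\frac{|\nabla f(x)|}{|\nabla g_j(x)|}\tag{5}$$

and $K$ a large constant. From this we find what replaces Alexandrov's theorem. At almost every $b$, a change $h$ in the right-hand side moves the multipliers by $O(|h|\Lambda(|h|))$, where

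$$\Lambda(\rho)=\big[\log(1/\rho)\,\log\log\log(1/\rho)\big]^{1/2}.\tag{6}$$

This rate cannot be improved.

Weights have been used before in special situations. Bector [5] divides the constraints of a fractional program by its denominator. Helton and Nie [9] and Herbig and McNeal [10] modify a defining function of one convex set to make it concave. Here one weight must serve all levels at once. The rate (6) is that of Makarov's law of the iterated logarithm [15], known for Zygmund functions from Anderson and Pitt [1].

Section 2 shows that neither requirement on the gradient in (R) can be relaxed. Section 3 proves the saddle-point theorem. Section 4 characterizes the value functions that arise under (R), and Section 5 proves the estimate for the multipliers. Section 6 gives a program that attains the rate (6), and for which every rescaling (3) fails at almost every $b$ in an open set. Section 7 shows that this cannot happen under (R) when $X$ is a polytope.

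## 2. Three Examples

**Example A.** Let $X=[1,3]$, $f(x)=x^2$, $g(x)=-x$, and $b=-c$ with $1<c<3$. The maximum is at $c$, but (2) is strictly convex in $x$ and has no saddle point. With $K=0$, (5) gives $q(x)=2x$, and $M(x,1)=c^2-(x-c)^2$. Thus $(c,1)$ is a saddle point of (4) for every such $c$.

**Example B.** The gradient cannot be allowed to vanish. Let $X=[-1,1]$, $f(x)=x^3$, $g(x)=-x$, $b=0$. A saddle point of (4) requires $x^3\le p\,q(x)x$ on $X$. Taking $x=1$ gives $p>0$, and negative $x$ then gives $p\,q(x)\le x^2$. No continuous positive $q$ satisfies this.

**Example C.** No weaker modulus of continuity can replace the Lipschitz condition. Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Choose $t_k\downarrow0$ so that the numbers $\omega_k=\omega(t_k)$ satisfy

$$\omega_1\le\tfrac12,\qquad \omega_{k+1}\le\omega_k/100,\qquad \omega_{k+1}/t_{k+1}\ge100\,\omega_k/t_k .$$

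The function $y(x)=1+\sum_k\omega_k\sin(x/t_k)$ is positive. For $t_{k+1}\le t\le t_k$,

$$|y(x+t)-y(x)|\le 2t\omega_k/t_k+3\omega_{k+1}\le5\omega(t).$$

Let $X=[0,1]$, $f(x)=-\int_0^x y$, $g(x)=x$. For $0<b<1$ the maximum is at $b$.

Suppose that some continuous positive $q$ gives a saddle point $(b,p(b))$ for each such $b$. Let $\mu(b,c)$ be the mean of $y$ over $[b,c]$. The saddle inequalities at $b$ and at $c>b$ give

$$p(b)q(c)\le\mu(b,c)\le p(c)q(b).\tag{7}$$

Hence $pq=y$, and $r=p/q$ is non-decreasing. Moreover, $\mu(b,c)/\sqrt{y(b)y(c)}$ lies between $\sqrt{r(b)/r(c)}$ and its reciprocal. For $b,c$ within distance $\rho$ of a point where $r$ is differentiable, it follows that

$$\mu(b,c)=\sqrt{y(b)y(c)}+O(\rho).$$

Now take for $b,c$ two consecutive crests of the $k$-th term of $y$, with $\rho=O(t_k)$. Both $y(b)$ and $y(c)$ exceed $\mu(b,c)+\omega_k/2$. Since $\omega_k/t_k\to\infty$, this is a contradiction.

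## 3. The Saddle-Point Theorem

**Lemma 1.** If $\phi$ satisfies (R), then for all large $K$ the function $w=e^{-K\phi}/|\nabla\phi|$ satisfies

$$w(x)[\phi(x)-\phi(\bar x)]\le w(\bar x)\,\nabla\phi(\bar x)\cdot(x-\bar x)\qquad\text{for all }x,\bar x\in X.\tag{8}$$

*Proof:* We shall use, here and later, the elementary inequality

$$te^{-Kt}\le t-\frac{t^2}{2\delta}\qquad(|t|\le\delta,\ K\ge1/\delta).\tag{9}$$

Let $0<\alpha\le|\nabla\phi|\le A$ on $X$. Choose a Lipschitz constant $\ell$ for $\nabla\phi$ so large that the open set in (R) contains all points within distance $3A/\ell$ of $X$. Put $\delta=\alpha^2/(4\ell)$, and let $K\ge1/\delta$. For given $x,\bar x$, write

$$\nu=\frac{\nabla\phi(\bar x)}{|\nabla\phi(\bar x)|},\qquad s=\nu\cdot(x-\bar x),\qquad \gamma=|\nabla\phi(x)|,\qquad d=\phi(x)-\phi(\bar x).$$

Then (8) says that $\gamma s\ge de^{-Kd}$.

Suppose that $|t|\le\delta$ and $t\le d$. The vectors $h$ with

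$$t+\nabla\phi(x)\cdot h-\tfrac12\ell|h|^2\ge0$$

form a ball with center $\nabla\phi(x)/\ell$ and radius $(\gamma^2+2\ell t)^{1/2}/\ell$. Each has length at most $3A/\ell$, and satisfies $\phi(x+h)\ge\phi(x)-t\ge\phi(\bar x)$. Quasi-concavity then gives $s+\nu\cdot h\ge0$. Minimizing over the ball, we obtain

$$\ell s\ge(\gamma^2+2\ell t)^{1/2}-\gamma.$$

Since $\sqrt{1+z}\ge1+z/2-z^2/2$ for $z\ge-1$, this and (9) yield

$$\gamma s\ge t-\frac{2\ell t^2}{\gamma^2}\ge t-\frac{t^2}{2\delta}\ge te^{-Kt}.\tag{10}$$

If $|d|\le\delta$, take $t=d$ in (10). If $d>\delta$, take $t=\delta$, and note that $te^{-Kt}$ decreases for $t\ge\delta$. If $d<-\delta$, then

$$\gamma s\ge-A\operatorname{diam}X\ge-\delta e^{K\delta}\ge de^{-Kd},$$

provided $\delta e^{K\delta}\ge A\operatorname{diam}X$. Q.E.D.

The bound required of $K$ involves only $\alpha$, $A$, $\ell$ and the diameter of $X$. It does not involve the dimension.

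**Theorem 1.** Let $f,g_1,\dots,g_m$ satisfy (R), and define $q_j$ by (5), with $K$ large enough for Lemma 1 to apply to each function. For every $b\in B$, a point $\bar x$ solves (1) if and only if $(\bar x,\bar p)$ is a saddle point of (4) on $X\times\mathbb R^m_+$ for some $\bar p$. Every solution satisfies (KT) for some $y$, and every pair $(\bar x,y)$ satisfying (KT) gives a saddle point with $\bar p_j=y_j/q_j(\bar x)$.

*Proof:* Let $\bar x$ solve (1), and let $x^0\in X$ satisfy $g(x^0)>b$. Consider the affine functions $\nabla f(\bar x)\cdot(x-\bar x)$ and, for the binding constraints, $\nabla g_j(\bar x)\cdot(x-\bar x)$. They are not all positive at any $x\in X$, since a short step toward such an $x$ would improve on $\bar x$. By separation, some non-trivial non-negative combination of them is non-positive on $X$. Those belonging to the constraints are positive at $x^0$, by (8). Hence the coefficient of the first is not zero, and (KT) follows.

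Now assume (KT). Write $g_0=f$ and $y_0=1$, and let $w_i$ be the weight of Lemma 1 for $g_i$, so that $q_j=w_j/w_0$. For $x\in X$,

$$\sum_{i=0}^m y_i\frac{w_i(x)}{w_i(\bar x)}[g_i(x)-g_i(\bar x)]\le\sum_{i=0}^m y_i\nabla g_i(\bar x)\cdot(x-\bar x)\le0 .$$

Multiply by $w_0(\bar x)/w_0(x)$, and recall that $g_j(\bar x)=b_j$ when $y_j>0$. The result is

$$f(x)+\sum_j\bar p_jq_j(x)[g_j(x)-b_j]\le f(\bar x)\qquad(x\in X).\tag{11}$$

Also $M(\bar x,\bar p)=f(\bar x)\le M(\bar x,p)$ for every $p\ge0$. Thus $(\bar x,\bar p)$ is a saddle point.

Conversely, at a saddle point, minimality in $p$ forces $g(\bar x)\ge b$ and $M(\bar x,\bar p)=f(\bar x)$. Maximality in $x$ is then (11), which shows that $\bar x$ solves (1). Q.E.D.

Putting $x=x^0$ in (11) shows that the multipliers are bounded when $b$ stays in a compact subset of $B$.

## 4. Characterization of the Value Functions

**Theorem 2.** For a real function $v$ on a non-empty compact set $D\subset\mathbb R^m$, the following are equivalent.

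(a) On $D$, $v$ is the value of a program (1), in any number of variables, whose functions satisfy (R) and for which $D\subset B$.

(b) There are functions $p_j\ge0$ and $q_j>0$ on $D$, with $p_j$, $q_j$ and $1/q_j$ bounded, such that

$$v(c)-v(b)+\sum_jp_j(b)\,q_j(c)\,(c_j-b_j)\le0\qquad(b,c\in D).\tag{V}$$

(c) Statement (a) holds in $2m+1$ variables $(t,s,z)$, with $f=t$, $g_j=s_j/z_j$, and $z>0$ on $X$.

With $q_j\equiv1$, (V) is the supergradient inequality for a concave function.

*Proof:* Given (a), choose a saddle point $(x(b),p(b))$ for each $b\in D$, and put $q_j(c)=q_j(x(c))$. Since $g(x(c))\ge c$, inequality (11) at $x=x(c)$ gives (V).

Given (b), $v$ is bounded. By (V), each point $t=v(c)$, $s_j=c_jq_j(c)$, $z_j=q_j(c)$ satisfies the linear inequalities

$$t-v(b)+\sum_jp_j(b)(s_j-b_jz_j)\le0\qquad(b\in D).\tag{12}$$

Add one more point, with $z_j=1$, with $s>b$ for all $b\in D$, and with $t$ so negative that (12) holds. Let $X$ be the closed convex hull of all these points. It is compact, the $z_j$ are bounded away from zero on it, and $D\subset B$. The functions in (c) satisfy (R). By (12), every point feasible for $b$ has $t\le v(b)$, and the point constructed from $c=b$ attains this bound. This proves (c), which plainly implies (a). Q.E.D.

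Inequality (V) permits rougher functions than concavity does. A continuous function $u$ belongs to the *Zygmund class* on an open set if, for segments $[b-h,b+h]$ in that set,

$$|u(b+h)-2u(b)+u(b-h)|\le C|h|.\tag{Z}$$

Such a function may be nowhere differentiable. The following estimates are standard; compare Sullivan's use of this class to control cross-ratios [18].

**Lemma 2.** Let $u$ belong to the Zygmund class, and lie between two positive constants, on an open set containing a closed cube $D$. On any segment $[b,c]\subset D$, $u$ differs from its linear interpolant by $O(|c-b|)$, and the mean of $u$ is $\sqrt{u(b)u(c)}+O(|c-b|)$. The implied constants depend only on the two sets and the constants in the hypotheses.

*Proof:* Let $e$ be the largest absolute deviation from the interpolant. Apply (Z) at a point where it is attained, with $h$ reaching the nearer endpoint. This gives $2e\le e+C|c-b|$, proving the first assertion. The mean of $u$ is therefore $\frac12[u(b)+u(c)]+O(|c-b|)$.

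Next, (Z) gives

$$|u(b+h)-u(b)|\le\tfrac12|u(b+2h)-u(b)|+\tfrac12C|h|.$$

Doubling $h$ until it reaches a fixed length bounds the left side by $O(|h|\log(1/|h|))$ for small $h$. Hence $[u(c)-u(b)]^2=O(|c-b|)$, so the arithmetic and geometric means of $u(b)$ and $u(c)$ differ by $O(|c-b|)$. Q.E.D.

**Theorem 3.** Suppose that, near a closed cube $D$, the partial derivatives of $v$ are negative and belong to the Zygmund class. Then $v$ satisfies the conditions of Theorem 2 on $D$.

*Proof:* Let $y=-\nabla v$, with $0<\alpha\le y_j\le A$ on $D$. Put

$$p_j(b)=\sqrt{y_j(b)}\,e^{Kb_j},\qquad q_j(c)=\sqrt{y_j(c)}\,e^{-Kc_j}.$$

With $h=c-b$ and $\gamma_j=\sqrt{y_j(b)y_j(c)}$, the sum in (V) is $\sum_j\gamma_jh_je^{-Kh_j}$. Lemma 2 gives

$$v(c)-v(b)+\sum_j\gamma_jh_j\le C|h|^2.$$

If $|h|\le\delta=\alpha/(2C)$ and $K\ge1/\delta$, then (V) follows from (9).

For $|h|\ge\delta$, compactness and strict monotonicity provide an $\eta>0$ such that either $v(c)-v(b)\le-\eta$ or some $h_j\le-\eta$. Every term of the sum is at most $A/K$, and a term with $h_j\le-\eta$ is at most $-\alpha\eta e^{K\eta}$. In either case (V) holds for large $K$, uniformly in $b$ and $c$. Q.E.D.

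## 5. Dependence of the Multipliers on the Right-Hand Side

We now show that, almost everywhere, no value function is rougher than those of Theorem 3. The first step adapts Mignot's argument for monotone operators [16].

**Lemma 3.** Let $\Gamma$ be a compact set of pairs $(b,r)\in\mathbb R^m\times\mathbb R^m$, and let $R\ge1$. Suppose that for any two pairs in $\Gamma$ there are $\theta_j\in[1/R,R]$ with

$$\sum_j\theta_j(r_j'-r_j)(b'_j-b_j)\ge0.$$

Then, for each $(b,r)\in\Gamma$ with $b$ outside a certain null set, there is a $C$ such that $|r'-r|\le C|b'-b|$ for all $(b',r')\in\Gamma$.

*Proof:* On a line parallel to the $j$-th axis, $r_j$ is non-decreasing, so it is single-valued except at countably many points. The set of $b$ where $r_j$ has several values is $\sigma$-compact, hence null by Fubini's theorem. Where $r$ is unique, compactness gives $r'\to r$ as $b'\to b$.

Put $z=b+r$. The hypothesis gives

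$$R^{-1}|b'-b|^2\le\sum_j\theta_j(z'_j-z_j)(b'_j-b_j)\le R\,|z'-z|\,|b'-b|.$$

Thus $b=T(z)$ for a Lipschitz map $T$, which we extend to $\mathbb R^m$. By Rademacher's theorem and the area formula, the points where $T$ has no invertible derivative have a null image. If $b$ lies outside that image and $r$ is unique at $b$, then $|z'-z|=O(|b'-b|)$ as $b'\to b$. The conclusion follows, since $\Gamma$ is bounded. Q.E.D.

**Theorem 4.** Let $f,g_1,\dots,g_m$ satisfy (R).

(i) Outside a countable union of Lipschitz hypersurfaces, each $b\in B$ has exactly one multiplier $y(b)$, and $v$ is differentiable at $b$ with gradient $-y(b)$.

(ii) For almost every $b\in B$ there are a constant $C$ and matrices $H_\rho$, defined for small $\rho>0$, with the following properties. If $|h|\le\rho$ and $y'$ is any multiplier at $b+h$, then

$$|y'-y(b)-H_\rho h|\le C\rho,\tag{13}$$

$$\big|v(b+h)-v(b)+y(b)\cdot h+\tfrac12h\cdot H_\rho h\big|\le C\rho^2.\tag{14}$$

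Moreover,

$$\|H_\rho\|\le C\Lambda(\rho).\tag{15}$$

In particular, $|y'-y(b)|=O(|h|\Lambda(|h|))$.

*Proof:* To each $(b,\bar x,y)$ satisfying (KT), associate the triple $(b,r,q)$ with

$$q_j=q_j(\bar x),\qquad r_j=y_j/q_j^2.$$

The triples over a compact subset of $B$ form a compact set. The $q_j$ lie between two positive constants. For two triples, with $h=b'-b$, apply (11) at each right-hand side to the solution for the other. This gives

$$\sum_jr_jq_jq_j'h_j\le v(b)-v(b')\le\sum_jr'_jq_jq'_jh_j.\tag{16}$$

*Uniqueness.* Fix $(r,q)$ and $(\tilde r,\tilde q)$, with $q,\tilde q>0$. Put $y_j=r_jq_j^2$ and $\tilde y_j=\tilde r_j\tilde q_j^2$, and suppose that $(r,y)\ne(\tilde r,\tilde y)$. Let $S$ be the set of $b$ carrying one triple whose last two entries are within $\epsilon$ of $(r,q)$, and another whose last two entries are within $\epsilon$ of $(\tilde r,\tilde q)$.

For $b,b'\in S$, use (16) first with matching triples and then with opposite ones. We find

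$$(y-\tilde y)\cdot h=O(\epsilon|h|),\qquad \sum_jq_j\tilde q_j(r_j-\tilde r_j)h_j=O(\epsilon|h|).$$

At least one of these linear forms in $h$ is non-zero. For small $\epsilon$, $S$ therefore lies on a Lipschitz graph over its kernel. By Lindelöf's theorem, countably many such sets cover all $b$ at which $(r,y)$ is not unique.

At any other $b$, compactness gives $r'\to r$ and $y'\to y$ as $b'\to b$, and hence $q'_j\to q_j$ whenever $r_j>0$. Both outer terms of (16) are then $y\cdot h+o(|h|)$. This proves (i).

*Approximation at one scale.* By (16), Lemma 3 applies to the pairs $(b,r)$ over each closed ball in $B$. Thus almost every $b$ has a unique $(r,y)$ and satisfies $r'=r+O(|b'-b|)$. Fix such a $b$; constants may now depend on it. Let $\epsilon(\rho)$ be the largest value of $|y'-y|$ over multipliers at points within distance $\rho$ of $b$. Then $\epsilon(\rho)\to0$ as $\rho\to0$. Put $\eta=\rho+\epsilon(\rho)^2$.

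For triples over points $b',b''$ within distance $\rho$ of $b$, (16) gives

$$v(b')-v(b'')=\sum_jr_jq'_jq''_j(b''_j-b'_j)+O(\rho^2).$$

Since $r_j(q'_j)^2=y'_j+O(\rho)$, and likewise for $q''_j$,

$$r_jq'_jq''_j=\tfrac12(y'_j+y''_j)-\tfrac12r_j(q'_j-q''_j)^2+O(\rho).$$

If $r_j>0$, the same relations give $q'_j-q''_j=O(\epsilon(\rho)+\rho)$. The squared term is therefore $O(\eta)$ for every $j$, and

$$v(b')-v(b'')=\tfrac12(y'+y'')\cdot(b''-b')+O(\rho\eta).\tag{17}$$

Add (17) around the triangle $b,b',b''$. The values of $v$ cancel, leaving

$$(y'-y)\cdot(b''-b)=(y''-y)\cdot(b'-b)+O(\rho\eta).$$

Take $b''=b+\rho e_i$, choose a multiplier $y''$ there, and let $(y''-y)/\rho$ be the $i$-th row of $H_\rho$. We obtain

$$y'-y=H_\rho(b'-b)+O(\eta).\tag{18}$$

It follows that $\rho\|H_\rho\|\le\epsilon(\rho)+O(\eta)$, in the operator norm. Using (18) again on the ball of radius $\rho/2$, we have, for small $\rho$,

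$$\epsilon(\rho/2)\le\tfrac12\epsilon(\rho)+C[\rho+\epsilon(\rho)^2]\le\tfrac23\epsilon(\rho)+C\rho.$$

Hence $\epsilon(2^{-k})=O((2/3)^k)$, so that $\epsilon(\rho)^2=O(\rho)$ and $\eta=O(\rho)$. Now (18) gives (13), and (17) gives (14).

*Growth across scales.* As in [1], we use a dyadic martingale. Fix $i$ and $j$. Let $y_i^*(b)$ be the largest $i$-th component of a multiplier at $b$, and zero outside $B$. This is a Borel function. Let $b^-$ and $b^+$ be obtained by replacing $b_j$ with the endpoints of the half-open dyadic interval of length $2^{-k}$ containing it. Put

$$S_k(b)=2^k[y_i^*(b^+)-y_i^*(b^-)].$$

Wherever (13) holds,

$$S_k(b)=(H_\rho)_{ij}+O(1)\qquad(2^{-k}\le\rho\le2^{1-k}).\tag{19}$$

At such points the increments $d_k=S_k-S_{k-1}$ therefore form a bounded sequence.

Fix the other coordinates and let $b_j$ run between consecutive integers. Then $d_k$ takes opposite values on the two halves of each dyadic interval of length $2^{1-k}$. For each positive integer $N$, the sums

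$$S_k^N=\sum_{l=1}^k d_l\,\mathbf 1\{|d_l|\le N\}$$

consequently form a martingale with increments bounded by $N$. By the maximal form of Hoeffding's inequality [11], the set where $\max_{l\le k}|S_l^N|\ge\lambda$ has measure at most $2\exp[-\lambda^2/(2kN^2)]$.

Take $k=2^s$ and $\lambda=2N\sqrt{k\log s}$. The Borel–Cantelli lemma gives $S_k^N=O(\sqrt{k\log\log k})$ almost everywhere. Where the increments are bounded, $S_k=S_0+S^N_k$ for some $N$. Fubini's theorem and (19) now give (15). Q.E.D.

## 6. Sharpness of the Rate; Failure of Rescaling

**Theorem 5.** There are a compact convex set $X\subset\{x\in\mathbb R^4:x_2>0\}$ and a non-empty open set $D\subset B$ such that the program

$$\text{maximize }x_1/x_2\quad\text{subject to}\quad x_3\ge b_1,\ \ x_4\ge b_2,\ \ x\in X$$

has the following properties.

(i) The value $v$ is continuously differentiable on $D$, and for almost every $b\in D$,

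$$\limsup_{h\to0}\frac{|\nabla v(b+h)-\nabla v(b)|}{|h|\Lambda(|h|)}>0.$$

(ii) For any strictly increasing real functions $F,G_1,G_2$, the set of $b\in D$ for which (3) has a saddle point is null.

The functions of this program satisfy (R), so (4) has a saddle point for every $b\in D$. No continuity of the rescalings is assumed in (ii).

*Proof:* Let

$$Z(a)=2+\sum_{k\ge1}2^{-k}\sin(2\pi2^ka).\tag{20}$$

Then $1\le Z\le3$. Splitting the sum where $2^k|h|$ reaches $1$ shows that $Z$ satisfies (Z). Taylor's formula gives

$$2^N[Z(a+2^{-N})-Z(a)]=2\pi\sum_{k\le N}\cos(2\pi2^ka)+O(1).$$

By the law of the iterated logarithm for lacunary series (Weiss [20]), the cosine sum divided by $\sqrt{N\log\log N}$ has upper limit $1$ almost everywhere. Hence

$$\limsup_{t\downarrow0}\frac{|Z(a+t)-Z(a)|}{t\Lambda(t)}>0\qquad\text{for almost every }a.\tag{21}$$

*The program.* On the rectangle $0\le a\le\delta$, $1\le\beta\le2$, where $\delta\le1$, define

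$$U(a,\beta)=a+\beta\int_0^aZ+\beta^2,\qquad u=U_a=1+\beta Z(a).$$

Both $u$ and $U_\beta$ are positive. Let tildes denote values at a second point of the rectangle, and put $d=\tilde a-a$. By Lemma 2,

$$\begin{aligned}\tilde U-U-U_\beta(\tilde\beta-\beta)&=(\tilde\beta-\beta)^2+\int_a^{\tilde a}u(t,\tilde\beta)\,dt\\&=(\tilde\beta-\beta)^2+\sqrt{u\tilde u}\,d+O\big(d^2+|d|\,|\tilde\beta-\beta|\big)\\&\ge\sqrt{u\tilde u}\,(d-Cd^2),\end{aligned}$$

with $C$ independent of $\delta$. Fix $\delta\le1/(2C)$. By (9), the last expression is at least $\sqrt{u\tilde u}\,de^{-d/\delta}$.

Put $z=\sqrt u\,e^{-a/\delta}$ and $\sigma=\sqrt u\,e^{a/\delta}$. We have shown that each point $x=(\tilde a\tilde z,\tilde z,\tilde\beta,-\tilde U)$ satisfies

$$\sigma(x_1-ax_2)+U_\beta(x_3-\beta)+x_4+U\le0\qquad\text{for all }(a,\beta).\tag{22}$$

So does $(-N_0,1,3,0)$, for large $N_0$. Let $X$ be the convex hull of all these points.

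Let $D$ be the image of the open rectangle under the $C^1$ diffeomorphism $b=(\beta,-U(a,\beta))$. The extra point ensures that $D\subset B$, and (22) shows that $v(b)=a$. Therefore

$$-\nabla v=(U_\beta/u,\ 1/u).$$

Varying $a$ with $\beta$ fixed, we obtain (i) from (21).

*Consequences of a saddle point.* Suppose that (3) has a saddle point at $b=(\beta,-U)$. Evaluating at the points that generate $X$ gives

$$F(\tilde a)-F(a)+y_1[G_1(\tilde\beta)-G_1(\beta)]+y_2[G_2(-\tilde U)-G_2(-U)]\le0 .$$

Raising $a$ with $\beta$ fixed shows that $y_2>0$. Raising it with $U$ fixed shows that $y_1>0$. Thus there are $\lambda,\mu>0$ such that, for all $(\tilde a,\tilde\beta)$,

$$\lambda[F(\tilde a)-F(a)]+\mu[G_1(\tilde\beta)-G_1(\beta)]+G_2(-\tilde U)-G_2(-U)\le0.\tag{23}$$

The derivatives $F'(a)$, $G_1'(\beta)$ and $G_2'(-U)$ exist and are finite on a set of full measure in the rectangle. Within that set, the points satisfying (23) with $\lambda,\mu\in[1/N,N]$ form a relatively closed subset. If (ii) fails, then for some $N$ this subset contains a compact set $E$ of positive measure, interior to the rectangle. Differentiating (23) at a point of $E$ gives

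$$\lambda F'(a)=u\,G_2'(-U),\qquad \mu G_1'(\beta)=U_\beta\,G_2'(-U).\tag{24}$$

The three derivatives are therefore all positive or all zero. After shrinking $E$, one alternative holds throughout.

*Positive derivatives.* Shrink $E$ again, keeping it compact and of positive measure, so that the difference quotients of $F$ and $G_1$ between its points lie between two positive constants. Adding (23) at two points of $E$ gives

$$(\tilde\lambda-\lambda)[F(\tilde a)-F(a)]+(\tilde\mu-\mu)[G_1(\tilde\beta)-G_1(\beta)]\ge0.$$

By Lemma 3, after removal of a null set, $(\lambda,\mu)$ satisfies a Lipschitz condition at each point of $E$, relative to $E$. From (24),

$$\frac{1+\beta Z(a)}{F'(a)}=\frac{\lambda U_\beta}{\mu G_1'(\beta)}.$$

By Fubini's theorem, there are $\beta_1\ne\beta_2$ whose sections of $E$ have an intersection $T$ of positive measure. Divide the last identity for $\beta_1$ by that for $\beta_2$. The factor $F'(a)$ cancels. Hence $(1+\beta_1Z)/(1+\beta_2Z)$, and with it $Z$, satisfies a Lipschitz condition at each point of $T$, relative to $T$.

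At a density point $a$ of $T$, every small interval $[a+t/2,a+t]$ meets $T$. The interpolation estimate of Lemma 2 then gives $Z(a+t)-Z(a)=O(t)$. This holds at almost every point of $T$, contrary to (21).

*Zero derivatives.* Choose $A$ larger than $u/U_\beta$ and $U_\beta/u$ throughout the rectangle. For small $t>0$, each of the displacements $(t,-At)$ and $(-At,t)$ lowers $U$. By (23), at every point of $E$,

$$\begin{aligned}F(a+t)-F(a)&\le N^2[G_1(\beta)-G_1(\beta-At)],\\ G_1(\beta+t)-G_1(\beta)&\le N^2[F(a)-F(a-At)].\end{aligned}\tag{25}$$

Choose $(a^*,\beta^*)\in E$ that is a density point of both sections of $E$ through it. Put

$$\Phi(t)=\sup_{0<s\le t}\frac{F(a^*)-F(a^*-s)}s,\qquad \Psi(t)=\sup_{0<s\le t}\frac{G_1(\beta^*)-G_1(\beta^*-s)}s.$$

These functions are finite, positive and non-decreasing.

Let $T=\{a:(a,\beta^*)\in E\}$. For small $t$, choose $a_t\in T\cap[a^*-2t,a^*-t]$. Since $F'=0$ on $T$, the Stieltjes measure of $F$ gives $T$ no mass. Thus $F(a^*)-F(a_t)$ is the sum of the increments of $F$ over the gaps of $T$ in $[a_t,a^*]$.

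These gaps have total length $o(t)$. By (25), a gap of length $s$ contributes at most $N^2As\Psi(As)$. Consequently

$$F(a^*)-F(a^*-t)\le o(t)\,\Psi(t),$$

and so $\Phi(t)=o(\Psi(t))$. The second line of (25) gives $\Psi(t)=o(\Phi(t))$ in the same way. This contradiction proves (ii). Q.E.D.

## 7. A Remark on Polyhedral Sets and Quadratic Penalties

The set $X$ in Theorem 5 cannot be a polytope.

**Theorem 6.** Let $f,g_1,\dots,g_m$ satisfy (R), and let $X$ be a polytope. For almost every $b\in B$, the matrices $H_\rho$ of Theorem 4 remain bounded as $\rho\to0$, and (3) has a saddle point with $F(t)=G_j(t)=-e^{-Kt}$ for all $K$ beyond a bound depending on $b$.

*Proof:* Describe $X$ by finitely many affine inequalities $\psi_k\ge0$. Let $b$ have a unique multiplier $y(b)$, and choose a solution $\bar x$. By the theorems of Farkas and Carathéodory, $-\nabla f(\bar x)$ is a positive combination of linearly independent gradients of binding constraints, say $g_j$ for $j\in J$ and $\psi_k$ for $k\in I$. By uniqueness, the coefficients of the $\nabla g_j$ are the non-zero components of $y(b)$.

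For $c$ near $b$, the implicit function theorem gives a point $x=\bar x+O(|c-b|)$, possibly outside $X$, with $g_j(x)=c_j$ on $J$ and $\psi_k(x)=0$ on $I$. Since the gradients are Lipschitz,

$$f(x)=v(b)-y(b)\cdot(c-b)+O(|c-b|^2).$$

Suppose that $c$ has the same index sets $J,I$, at a solution $\tilde x$. Quasi-concavity gives $\nabla g_j(\tilde x)\cdot(x-\tilde x)\ge0$ on $J$, and hence $\nabla f(\tilde x)\cdot(x-\tilde x)\le0$. This implies $f(x)\le v(c)$, since otherwise a small displacement of $x$ along $-\nabla f(\tilde x)$ would contradict the quasi-concavity of $f$. Thus, for such $c$ near $b$,

$$v(c)\ge v(b)-y(b)\cdot(c-b)-N|c-b|^2,\tag{26}$$

where $N$ depends on $b$.

Almost all of $B$ is therefore covered by countably many sets $E$, each with compact closure in $B$, on which (26) holds for all pairs with a single $N$. Adding (26) to its transpose shows that $2Nb-y(b)$ is monotone on $E$. Apply Lemma 3 to the closure of its graph. At almost every $b\in E$, we obtain $y(c)-y(b)=O(|c-b|)$ for $c\in E$.

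Almost every point of $E$ is a point of outer density. There, for small $\rho$, the set $E$ meets every ball of radius $\rho/4$ inside the ball of radius $\rho$ about $b$. By (13), $H_\rho$ is bounded. By (14), for small $h$,

$$v(b+h)\le v(b)-y(b)\cdot h+C|h|^2.\tag{27}$$

For almost every $b$, the same conclusion holds for each program obtained by deleting some of the constraints $g_j\ge b_j$. Deleting those with $y_j=0$ preserves (KT) and the value. We may therefore assume that (27) holds with all $y_j>0$.

Put $y_0=1$, $d_0=f(x)-v(b)$ and $d_j=g_j(x)-b_j$. The numbers $y_je^{K[b_j-v(b)]}$ give a saddle point of (3) if

$$\sum_{i\ge0}y_i(1-e^{-Kd_i})\le0\qquad(x\in X).\tag{28}$$

Let $\delta$ be small and $K\ge2/\delta$. If $|d|\le\delta$, then (27) gives $\sum_iy_id_i\le C|d|^2$. Also, by (9),

$$1-e^{-Kd_i}=\int_0^Kd_ie^{-\kappa d_i}\,d\kappa\le K\Big(d_i-\frac{d_i^2}{4\delta}\Big).$$

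These imply (28) when $4C\delta\le\min_iy_i$. If $|d|>\delta$, then (11) forces some $d_i\le-\eta$, where $\eta>0$ does not depend on $x$. That term dominates (28) for large $K$. Q.E.D.

The passage from (27) to (28) did not use the assumption that $X$ is a polytope. In the program of Theorem 5, where the multipliers are positive, (27) must therefore fail for almost every $b\in D$; otherwise one exponential rescaling would succeed on a non-null set. A saddle point of Rockafellar's quadratically augmented Lagrangian [17] implies (27). Hence that Lagrangian also has no saddle point for almost every $b\in D$, while (4) has one for every $b\in D$.
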